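# ON SPHERICITY OF LOCAL PRINCIPAL COMPONENTS AND LOCAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be any Radon measure on $\mathbb R^d$ and let $2\le k\le d$. Apply principal component analysis to balls of radius $r\to0$ about a point $x$. Suppose that the first $k$ eigenvalues stay above $cr^2$, that the others are $o(r^2)$, and that the ratio of the first to the $k$th is eventually at most $1+\varepsilon$, where $\varepsilon$ is small in terms of $d,k,c$. We prove that at almost every such $x$ the lower and upper local dimensions of $\mu$ lie between $k-C\varepsilon^2$ and $k$. The exponent 2 is best possible. No manifold, density or doubling condition is assumed. The proof rests on a rigidity theorem: if the covariance matrices of all balls centered on the support are of order $r^2$ and proportional to one matrix of rank at least two, then the measure is uniform on a plane.

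## 1. *Introduction*

Local principal component analysis (PCA) estimates dimension by counting the large eigenvalues of the covariance matrix in a small neighborhood (Fukunaga and Olsen 1971). Oue (1996) studied it for data near a smooth manifold and proposed a test based on the trailing eigenvalues. That paper ends by asking for a connection between the test and the local dimension of general measures, as developed by Cutler (1986) and Cutler and Dawson (1989).

Later guarantees, such as those of Little, Maggioni and Rosasco (2017) and Lim, Oberhauser and Nanda (2021), assume a manifold or $k$-dimensional volume growth and deduce the eigenvalues. The question above needs the converse. Small trailing eigenvalues express closeness to a plane, and closeness to planes gives upper bounds for dimension (Mattila and Vuorinen 1990). Counting eigenvalues gives no matching lower bound, since a Cantor measure of arbitrarily small dimension can have $k$ eigenvalues of order $r^2$.

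We show that the missing information is *sphericity*, the near equality of the leading eigenvalues. If $k\ge2$ eigenvalues are of order $r^2$ and the rest are negligible, then a sufficiently small departure $\varepsilon$ from sphericity costs at most $C\varepsilon^2$ in dimension. We also determine the possible limits of rank at least two of the trace-normalized covariance matrix, when the trace is of order $r^2$. Finally, we give a version for a finite range of radii under a growth condition.

The closest earlier results come from geometric measure theory. Marstrand (1964) and Preiss (1987) deduce integer dimension and flatness from the asymptotic masses of balls; see also Pigati (2026). Mattila and Preiss (1995) and Villa (2019) use conditions on the barycenters of balls. Azzam, David and Toro (2014) treat doubling measures whose entire blow-ups are nearly self-similar. Here neither masses nor barycenters are prescribed, and the size of the covariance matrix may oscillate. Centering at the local mean also makes the hypothesis nonlinear in the measure. The main step is to differentiate this hypothesis along the support. The symmetry of third moments then yields a differential equation for the local mean.

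## 2. *Covariance Matrix of an Arbitrary Measure*

Balls $B(x,r)$ are closed. When $F(x,r)=\mu(B(x,r))$ is positive, let $m(x,r)$ and $\Sigma(x,r)$ be the mean and covariance matrix of $\mu$ conditioned on $B(x,r)$. Put $b(x,r)=m(x,r)-x$. Then

$$|b|^2+\operatorname{tr}\Sigma\le r^2. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the *rescaled* matrix $r^{-2}\Sigma(x,r)$, and put $\lambda_{d+1}=0$.

The local dimensions $\underline D(x)$ and $\overline D(x)$ are the lower and upper limits of $\log F(x,r)/\log r$ as $r\to0$. The blow-ups of $\mu$ are the measures

$$\mu_{x,r}(S)=\mu(x+rS)/F(x,r).$$

Convergence of measures is against continuous functions of compact support. A measure is *$k$-flat* if it is a positive multiple of Lebesgue measure on an affine $k$-plane. We say that $\mu$ is *doubling at $x$* if $\limsup_{r\to0}F(x,2r)/F(x,r)<\infty$. At such a point, every sequence of blow-ups with $r\to0$ has a convergent subsequence. We use the differentiation theorems for Radon measures as in Mattila (1995, Chapter 2).

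### 2.1 Main Results

**Theorem 1.** *Let $2\le k\le d$ and $c>0$. There are $\varepsilon_0=\varepsilon_0(d,k,c)>0$ and $C=C(k)$ with the following property. For every Radon measure $\mu$ on $\mathbb R^d$, and $\mu$-almost every $x$ at which*

$$\liminf_{r\to0}\lambda_k>c,\qquad \lim_{r\to0}\lambda_{k+1}=0,\qquad \varepsilon(x):=\limsup_{r\to0}\frac{\lambda_1}{\lambda_k}-1<\varepsilon_0,$$

*the measure is doubling at $x$ and*

$$k-C\varepsilon(x)^2\le\underline D(x)\le\overline D(x)\le k. \tag{2}$$

*At almost every such point with $\varepsilon(x)=0$, all limits of blow-ups are $k$-flat, and $\lambda_1,\dots,\lambda_k\to1/(k+2)$.*

**Theorem 2.** *Let $A$ be a positive semidefinite matrix of trace one and rank $k\ge2$, and let $c>0$. Suppose that a nonzero Radon measure $\nu$ on $\mathbb R^d$ satisfies*

$$\Sigma(x,r)=\psi(x,r)A,\qquad \psi(x,r)\ge cr^2 \tag{3}$$

*for all $x\in\operatorname{supp}\nu$ and $r>0$, where $\psi$ is any scalar function. Then $\nu$ is $k$-flat, and $kA$ is an orthogonal projection.*

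**Theorem 3.** *Let $\mu$ be a Radon measure on $\mathbb R^d$ and let $k\ge2$. Let $G$ be the set of points where, as $r\to0$, $\liminf r^{-2}\operatorname{tr}\Sigma>0$ and $\Sigma/\operatorname{tr}\Sigma$ converges to a matrix $A(x)$ of rank $k$. At $\mu$-almost every $x\in G$, the matrix $kA(x)$ is an orthogonal projection and the local dimension is $k$. Up to a $\mu$-null set, $G$ is covered by countably many $k$-dimensional $C^1$ submanifolds.*

### 2.2 Nondegenerate Measures

**Lemma 1.** *Let $\mu_n\to\nu\ne0$, and let $E_n\subset\operatorname{supp}\mu_n$ satisfy $\mu_n(K\setminus E_n)\to0$ for every compact $K$. Let $\mathcal C$ be a closed set of matrices. Suppose that the distance from $r^{-2}\Sigma_{\mu_n}(x,r)$ to $\mathcal C$ tends to zero, uniformly in $x\in E_n$, for each $r>0$.*

*Then $r^{-2}\Sigma_\nu(x,r)\in\mathcal C$ whenever $x$ is a limit of points $x_n\in E_n$ and $\nu(B(x,r))>0$. This includes every $x\in\operatorname{supp}\nu$. If all matrices in $\mathcal C$ have rank $k$, then $\nu$ is carried by a $k$-plane.*

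*Proof.* If $\nu(\partial B(x,r))=0$, the moments of $\mu_n$ on $B(x_n,r)$ converge to those of $\nu$ on $B(x,r)$. The remaining radii follow by right continuity. Every neighborhood of a point of $\operatorname{supp}\nu$ meets $E_n$ for large $n$. For the last assertion, fix $x\in\operatorname{supp}\nu$. The affine spans of the supports of $\nu|_{B(x,r)}$ increase with $r$ and all have dimension $k$, so they coincide. ∎

Let $\mathcal N(c)$ be the class of nonzero Radon measures on $\mathbb R^k$ with $\Sigma(x,r)\ge cr^2I$ for all $x$ in the support and all $r>0$.

**Lemma 2.** *Let $\nu\in\mathcal N(c)$ and $x\in\operatorname{supp}\nu$.*

1. *All spheres and hyperplanes are $\nu$-null. Hence $F$ and $m$ are continuous on $\operatorname{supp}\nu\times(0,\infty)$.*
2. *The limits of $(x'-x)/|x'-x|$, as $x'\to x$ in the support, span $\mathbb R^k$.*
3. *$F(x,r)\to\infty$ as $r\to\infty$.*
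4. *$F(x,2r)\le C(k,c)F(x,r)$ for all $r>0$.*

*Proof.* At a density point of a sphere or hyperplane, the variance in the normal direction would be $o(r^2)$. The same would hold at $x$ for a direction orthogonal to all the limits in part 2. If $\nu$ were finite, dominated convergence would give $\Sigma(x,r)=o(r^2)$ as $r\to\infty$. This proves parts 1–3.

Suppose that part 4 fails. After rescaling, there are $\nu_n\in\mathcal N(c)$ with $0\in\operatorname{supp}\nu_n$ and

$$\nu_n(B(0,5))=1,\qquad \nu_n(B(0,10))=e^{L_n},\qquad L_n\to\infty.$$

Every annulus $\{\sqrt c\,r\le|y|\le r\}$ meets the support. For any fixed $J$, we can therefore choose support points $x_{n,1},\dots,x_{n,J}\in B(0,1)$ whose mutual distances are bounded below independently of $n$.

For $0<u\le L_n$, let $r_{n,i}(u)$ be the least radius at which the ball about $x_{n,i}$ has mass at least $e^u$. These functions are nondecreasing, with values in $[4,11]$. By the pigeonhole principle, there are $u_n\in(\sqrt{L_n},L_n]$ such that

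$$\sum_{i=1}^J\big[r_{n,i}(u_n)-r_{n,i}(u_n-\sqrt{L_n})\big]\to0.$$

Let $\pi_{n,i}$ be $\nu_n$ conditioned on $B(x_{n,i},r_{n,i}(u_n))$. Along a subsequence, the centers, radii and measures converge to $x_i,r_i,\pi_i$, with the $x_i$ distinct.

The open ball of radius $r_{n,j}(u_n-\sqrt{L_n})$ about $x_{n,j}$ has $\pi_{n,i}$-mass at most $e^{-\sqrt{L_n}}$. Thus $\pi_i$ is carried by $B(x_i,r_i)$ and gives no mass to the interior of any $B(x_j,r_j)$. Its support lies in

$$P_i=\{y:|y-x_i|^2-r_i^2\le|y-x_j|^2-r_j^2\text{ for all }j\}.$$

The sets $P_i$ are convex and have disjoint interiors. Since $\operatorname{Cov}\pi_i\ge16cI$, the convex hull of $\operatorname{supp}\pi_i$ has width at least $8\sqrt c$ in every direction. Its volume is therefore bounded below in terms of $k$ and $c$. All $J$ hulls lie in $B(0,12)$, which is impossible for large $J$. ∎

By Lemmas 1 and 2, the measures in $\mathcal N(c)$ with $0\in\operatorname{supp}\nu$ and $\nu(B(0,1))=1$ form a compact family with uniform polynomial growth.

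## 3. *Rigidity of the Eigensystem*

### 3.1 Moving the Center

Fix $\nu\in\mathcal N(c)$ and $x\in\operatorname{supp}\nu$. Write $dF$ for the Stieltjes measure of $r\mapsto F(x,r)$. Disintegrate $\nu$ by the distance from $x$, and let $E_r$ denote expectation under the conditional law on $|y-x|=r$. On this sphere put

$$Y=y-x,\qquad Z=y-m(x,r)=Y-b(x,r).$$

The moments of $B(x,r)$ are continuous and locally of bounded variation in $r$, so the ordinary chain rule applies. From $d(Fb)=E_r[Y]\,dF$ we obtain

$$db=E_r[Z]\,\frac{dF}{F}. \tag{4}$$

**Lemma 3.** *(a) Let $Q$ be a symmetric matrix with $\operatorname{tr}(Q\Sigma(x',r))=0$ for all $x'\in\operatorname{supp}\nu$ and $r>0$. Put $q(z)=z^\top Qz$. Then, for $dF$-almost every $r$,*

$$E_r[q(Z)]=0,\qquad E_r[q(Z)Z]=0.$$

*(b) Let $f$ be a vector with $f\cdot b(x',r)=0$ for all $x'\in\operatorname{supp}\nu$ and $r>0$. Then*

$$E_r[(f\cdot Y)Y]\,dF=rFf\,dr.$$

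*Proof.* Let $x_n\to x$ in the support, with $h_n=|x_n-x|>0$ and $(x_n-x)/h_n\to e$. Let $g(r,y)$ be continuous and vanish for $r$ outside a compact subset of $(0,\infty)$. Then

$$\frac1{h_n}\iint\big(1_{B(x_n,r)}-1_{B(x,r)}\big)g\,d\nu\,dr\ \longrightarrow\ \int E_r[(e\cdot Y)\,g(r,y)]\,\frac{dF}{r}. \tag{5}$$

Indeed, for fixed $y$ the integral in $r$ runs from $|y-x_n|$ to $|y-x|$, and dominated convergence applies.

(a) The integral of $q(y-m(x,r))$ over $B(x,r)$ is zero. Differentiate in $r$. The term containing $dm$ vanishes because $m$ is the mean. This leaves $E_r[q(Z)]=0$.

The hypothesis at $x_n$ gives

$$\int_{B(x_n,r)}q(y-m(x,r))\,d\nu=F(x_n,r)\,q\big(m(x_n,r)-m(x,r)\big). \tag{6}$$

Put $\omega_n(r)=F(x,r+h_n)-F(x,r-h_n)$. On a compact interval of radii, the two means differ by $O(\omega_n(r))$. On that interval $\int\omega_n\,dr=O(h_n)$, and $\sup\omega_n\to0$ by continuity of $F$. So the right side of (6) has $L^1(dr)$ norm $o(h_n)$.

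Apply (5) with $g=\varphi(r)q(y-m(x,r))$, for arbitrary continuous $\varphi$ of compact support. We obtain $E_r[q(Z)\,e\cdot Y]=0$. The available directions $e$ span $\mathbb R^k$ by Lemma 2. Since $Z=Y-b$, part (a) follows.

(b) The hypothesis gives

$$\int_{B(x_n,r)}f\cdot(y-x)\,d\nu=F(x_n,r)\,f\cdot(x_n-x),$$

and the same integral over $B(x,r)$ is zero. Apply (5) with $g=\varphi(r)f\cdot(y-x)$, and again use the spanning property. ∎

**Lemma 4.** *For $x,x'\in\operatorname{supp}\nu$,*

$$\liminf_{r\to\infty}|b(x,r)-b(x',r)|<\infty.$$

*Proof.* Let $h=|x-x'|$, $R\ge4h$ and $R\le r\le2R$. We have

$$F(x',r)\big(m(x',r)-m(x,r)\big)=\int\big(1_{B(x',r)}-1_{B(x,r)}\big)(y-m(x,r))\,d\nu.$$

Hence

$$|m(x',r)-m(x,r)|\le6R\,\frac{F(x,r+h)-F(x,r-h)}{F(x,R/2)}.$$

The average of the right side over $[R,2R]$ is at most $12hF(x,3R)/F(x,R/2)$. This is bounded by Lemma 2. ∎

### 3.2 Proof of Theorem 2

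As in Lemma 1, $\nu$ is carried by a $k$-plane. Identify it with $\mathbb R^k$, choosing coordinates in which $A=\operatorname{diag}(a_1,\dots,a_k)$. Then $\nu\in\mathcal N(c\min_i a_i)$.

*Step 1. An equation for the mean.* Apply Lemma 3(a) to a basis of the symmetric matrices $Q$ with $\operatorname{tr}(QA)=0$. For $dF$-almost every $r$, there are a scalar $\kappa$ and a vector $v$ such that

$$E_r[ZZ^\top]=\kappa A,\qquad E_r[Z_iZ_jZ_l]=A_{ij}v_l.$$

The third moments are symmetric in their indices. Given $l$, choose $i\ne l$, which is possible because $k\ge2$. Then

$$a_iv_l=E_r[Z_iZ_iZ_l]=A_{il}v_i=0.$$

Thus all third moments of $Z$ vanish.

On the sphere, $|Z|^2+2b\cdot Z=r^2-|b|^2$. Multiplying by $Z$ and taking expectations gives $(r^2-|b|^2)E_r[Z]=2\kappa Ab$. By (4),

$$db=\theta Ab\,\frac{dF}F,\qquad \theta=\frac{2\kappa}{r^2-|b|^2}. \tag{7}$$

By (1) and (3), $|b|^2\le(1-c)r^2$. Also $\kappa=E_r|Z|^2$ lies between $(r-|b|)^2$ and $4r^2$. So $\theta$ is bounded above and below by positive constants, and

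$$b_i(x,r)=b_i(x,1)\exp\Big(a_i\int_1^r\theta\,\frac{dF}F\Big). \tag{8}$$

Since $F\to\infty$, there are three possibilities for $b_i(x,\cdot)$. It vanishes identically, or it is positive and tends to $+\infty$, or it is negative and tends to $-\infty$. By Lemma 4, *for each $i$ the same possibility occurs at every point of the support.*

*Step 2. If $b\equiv0$, then $\nu$ is flat.* Lemma 3(b) applies to every $f$. Taking the trace gives $r^2\,dF=krF\,dr$, so $F(x,r)=K(x)r^k$. Comparison of large balls shows that $K$ is constant on the support.

It follows that $\nu$ is absolutely continuous, with density $K/|B(0,1)|$ almost everywhere on its support. The formula for $F$ then shows that the support has full Lebesgue measure in every $B(x,r)$. Thus $\nu$ is flat.

*Step 3. The matrix $A$ equals $I/k$.* By Step 1, we may reflect the axes so that $b_i\ge0$ everywhere for every $i$. Let $\chi(x)=e^{-|x|/R}$ with $R\ge1$. The integrals below are finite by polynomial growth. The usual antisymmetrization gives

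$$\begin{aligned}
\int\chi(x)F(x,1)b_i(x,1)\,d\nu(x)
&=\frac12\iint_{|x-y|\le1}(\chi(x)-\chi(y))(y_i-x_i)\,d\nu\,d\nu\\
&\le\frac2R\int\chi(x)F(x,1)\,d\nu(x).
\end{aligned}$$

Sum over $i$ and let $R\to\infty$. We find support points $x_n$ with $b(x_n,1)\to0$.

A subsequence of $\nu_{x_n,1}$ converges to a measure $\sigma$ satisfying (3) with the same $A$. It has $0\in\operatorname{supp}\sigma$ and $b_\sigma(0,1)=0$. Step 1, applied to $\sigma$, gives $b_\sigma\equiv0$. By Step 2, $\sigma$ is flat, and hence $A=I/k$.

*Step 4. The mean is the center.* Suppose that $b\not\equiv0$. Since $A=I/k$, equation (8) shows that $b(x,r)$ has a direction independent of $r$ and a length tending to infinity. By Lemma 4, the direction is also independent of $x$.

Choose a unit vector $f$ orthogonal to this direction. Then $f\cdot Y=f\cdot Z$, and Lemma 3(b) gives $(\kappa/k)\,dF=rF\,dr$. Substituting in (7),

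$$d\log|b|=\frac{2r\,dr}{r^2-|b|^2}\ge\frac{2\,dr}r.$$

So $|b|$ grows at least like $r^2$, contradicting $|b|\le r$. Therefore $b\equiv0$, and Step 2 completes the proof. ∎

## 4. *Approximately Spherical Covariance*

We next make Theorem 2 quantitative. The tool is the logarithmic gradient of the heat extension. The corresponding use of the harmonic extension to compare masses of neighboring cubes appears in Aleksandrov, Anderson and Nicolau (1999) and Doubtsov and Nicolau (2002).

**Proposition 1.** *Let $k\ge2$ and $c>0$. There are $\varepsilon_1(k,c)>0$ and $C=C(k)$ with the following property. Let $\varepsilon\le\varepsilon_1$, and let $\nu\in\mathcal N(c)$ satisfy $\lambda_1\le(1+\varepsilon)\lambda_k$ at all support points and radii. Then $\operatorname{supp}\nu=\mathbb R^k$, and for every cube $Q$ and each of its $2^k$ dyadic children $Q'$,*

$$\big|2^k\nu(Q')/\nu(Q)-1\big|\le C\varepsilon. \tag{9}$$

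*Proof.* By compactness and Theorem 2, the blow-ups $\nu_{x,r}$ tend to normalized Lebesgue measure as $\varepsilon\to0$. The convergence is uniform in $\nu$, in $x\in\operatorname{supp}\nu$ and in $r$.

If the support were not $\mathbb R^k$, some open ball in its complement would touch it. Blowing up at the point of contact would give a measure vanishing on an open unit ball inside $B(0,2)$. This is impossible for small $\varepsilon$.

Put

$$\gamma_t(x)=(4\pi t)^{-k/2}e^{-|x|^2/4t},\qquad p_t=\gamma_t*\nu,\qquad \alpha=\sup_{x,t}\frac{\sqrt t\,|\nabla p_t(x)|}{p_t(x)}.$$

The uniform convergence above and uniform polynomial growth show that $\alpha\to0$ as $\varepsilon\to0$. We may thus assume that $\alpha$ is as small as required. From here on, constants depend only on $k$.

By definition of $\alpha$,

$$|\log p_t(y)-\log p_t(x)|\le\alpha|x-y|/\sqrt t.$$

We have $p_t=\gamma_{t/2}*p_{t/2}$ and $\partial_tp_t=\Delta\gamma_{t/2}*p_{t/2}$. Since $\Delta\gamma_{t/2}$ has integral zero, it follows that $|\partial_t\log p_t|\le C\alpha/t\le1/(4t)$. Therefore

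$$p_s(x)\le\max(s/t,t/s)^{1/4}p_t(x). \tag{10}$$

Let $g$ be $1$ or a coordinate function, multiplied by the indicator of a ball or cube in $B(0,\sqrt k)$. Its variation is bounded. For $t\le1$, integration by parts and (10) give

$$\Big|\frac d{dt}\int gp_t\Big|=\Big|\int g\,\Delta p_t\Big|\le C\alpha t^{-3/4}p_1(0).$$

The boundary of the ball or cube is $\nu$-null. Integrating over $0<t<1$, we obtain

$$\int g\,d\nu=p_1(0)\Big(\int g\,dy+O(\alpha)\Big).$$

By translation and scaling, (9) holds with $\alpha$ in place of $\varepsilon$, and $|b(x,r)|\le C\alpha r$. It remains to prove $\alpha\le C\varepsilon$.

Write $M^\circ$ for the trace-free part of a matrix $M$. The hypothesis and the bound for $b$ give

$$\Big|\int_{B(x,r)}\big((y-x)(y-x)^\top\big)^\circ d\nu\Big|=F\,\big|\Sigma^\circ+(bb^\top)^\circ\big|\le C(\varepsilon+\alpha^2)r^2F.$$

Integrate in $r$ against minus the radial derivative of $\gamma_t$. Since $(\nabla^2\gamma_t(z))^\circ=(zz^\top)^\circ\gamma_t(z)/(4t^2)$, this gives

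$$|(\nabla^2p_t)^\circ(x)|\le\frac{C(\varepsilon+\alpha^2)}{t^2}\int(|y-x|^2+4t)\gamma_t(y-x)\,d\nu\le\frac{C(\varepsilon+\alpha^2)}t\,p_t(x).$$

In the last step we bounded the integral by $Ctp_{2t}(x)$ and used (10).

Now $\operatorname{div}(\nabla^2p_t)^\circ=(1-1/k)\nabla\Delta p_t$. Write $(\nabla^2p_t)^\circ=\gamma_{t/2}*(\nabla^2p_{t/2})^\circ$ and let the divergence fall on the kernel. As $k\ge2$, we obtain

$$|\partial_t\nabla p_t|=|\nabla\Delta p_t|\le C(\varepsilon+\alpha^2)t^{-3/2}p_t.$$

By (10), $|\nabla p_s(x)|\le\alpha s^{-1/2}p_s(x)\to0$ as $s\to\infty$. Consequently,

$$|\nabla p_t|\le C(\varepsilon+\alpha^2)\,p_t\int_t^\infty s^{-3/2}(s/t)^{1/4}\,ds\le C(\varepsilon+\alpha^2)t^{-1/2}p_t.$$

Thus $\alpha\le C(\varepsilon+\alpha^2)$. Since $\alpha$ is small, $\alpha\le2C\varepsilon$. ∎

The deviations $2^k\nu(Q')/\nu(Q)-1$ sum to zero over the children of $Q$. Hence they enter the sum of squares only at second order:

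$$\sum_{Q'}\nu(Q')^2\le2^{-k}(1+C\varepsilon^2)\,\nu(Q)^2.$$

Iterate from $[-4,4]^k$ down to cubes of side between $2\delta$ and $4\delta$. Points within distance $2\delta$ lie in equal or neighboring cubes. For $0<\delta\le1$ we conclude that

$$(\nu\times\nu)\{(y,z):|y|\le2,\ |y-z|\le2\delta\}\le C_0\,\delta^{\,k-C\varepsilon^2}\nu(B(0,1))^2, \tag{11}$$

where $C=C(k)$ and $C_0=C_0(k,c)$.

## 5. *Local Dimension Estimation*

### 5.1 A Finite Range of Radii

Fix $2\le k\le d$ and $c>0$. Say that a support point *passes at radius $r$ with tolerance $\varepsilon$* if

$$\lambda_k\ge c,\qquad\lambda_{k+1}\le\varepsilon,\qquad\lambda_1\le(1+\varepsilon)\lambda_k. \tag{12}$$

The first two conditions are thresholds of the kind used by Oue. The third is sphericity. The next theorem assumes no sampling or noise model, so it also applies to an empirical measure.

**Theorem 4.** *For every $\delta>0$ there is $\varepsilon=\varepsilon(d,k,c,\delta)>0$ with the following property. Let $\mu$ be a Radon measure, and let $E$ be a Borel set whose points pass with tolerance $\varepsilon$ at all radii in $[\varepsilon r,r/\varepsilon]$. Suppose that $x\in E$ and*

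$$\mu(B(x,r/\varepsilon)\setminus E)\le\varepsilon F(x,r),\qquad F(x,tr)\le2t^{d+1}F(x,r)\quad(1\le t\le1/\varepsilon).$$

*Then there is a $k$-dimensional unit disc centered at $0$ whose uniform distribution $U$ satisfies*

$$|\mu_{x,r}(B')-U(B')|\le\delta\quad\text{for every ball }B'\subset B(0,1).$$

*Proof.* Take counterexamples with $\varepsilon\to0$. By the growth condition, a subsequence of their blow-ups converges to some $\nu\ne0$. By Lemma 1, $\nu$ is carried by a $k$-plane and satisfies $\lambda_1=\dots=\lambda_k\ge c$ on its support. By Theorem 2 it is flat.

Lemma 1 also applies at the origin. If the plane were at distance $h>0$ from the origin, then $\lambda_k(0,s)\to0$ as $s\downarrow h$, a contradiction. So the plane contains $0$. All spheres and points are $\nu$-null, so the convergence is uniform over balls in $B(0,1)$. This contradicts the choice of the counterexamples. ∎

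**Corollary 1.** *For every $\delta>0$ there is $\varepsilon=\varepsilon(d,k,c,\delta)>0$ such that the following holds for every Radon measure $\mu$. At almost every point which passes with tolerance $\varepsilon$ at all sufficiently small radii, $\mu$ is doubling and both local dimensions are within $\delta$ of $k$.*

*Proof.* Take $\varepsilon$ from Theorem 4 for an accuracy $\delta'\le2^{-k}/3$. Let $E$ be the set of points passing at all radii up to a fixed $r_0$. Almost every $x\in E$ is a density point of $E$ and satisfies

$$\Theta(r):=F(x,r)/r^{d+1}\to\infty\qquad(r\to0).$$

Call $r$ *controlled* if $\Theta(s)\le2\Theta(r)$ for all $s\in[r,1]$. There are arbitrarily small controlled radii: nearly maximize $\Theta$ over $[h,1]$ and let $h\to0$.

At every sufficiently small controlled radius, the hypotheses of Theorem 4 hold. Therefore

$$|F(x,tr)/F(x,r)-t^k|\le\delta'\qquad(1/2\le t\le1).$$

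It follows that $\Theta(r/2)\ge\Theta(r)$, and that $\Theta(tr)\le2\Theta(r/2)$ for these $t$. So $r/2$ is controlled as well.

By induction, all ratios $F(x,2^{-j-1}r)/F(x,2^{-j}r)$ are within $\delta'$ of $2^{-k}$. This gives doubling, and gives the dimension bounds when $\delta'$ is small. Finally let $r_0\to0$ along a sequence. ∎

### 5.2 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Choose $\varepsilon_0\le\varepsilon_1$ so that Corollary 1 applies with $\delta=1$. This gives doubling at almost every point in question.

Fix a rational $\varepsilon\in(0,\varepsilon_0)$ and consider the points with $\varepsilon(x)<\varepsilon$. By Egorov's theorem and countable exhaustion, we may work on a compact set $E$ on which:

1. $\lambda_k\ge c$ and $\lambda_1\le(1+\varepsilon)\lambda_k$ for all $r\le r_0$;
2. $\lambda_{k+1}\to0$ uniformly;
3. $F(x,2r)/F(x,r)$ is uniformly bounded for $r\le r_0$.

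Let $x\in E$ be a density point. By Lemma 1, every limit of blow-ups at $x$ is carried by a $k$-plane through $0$, and satisfies the hypotheses of Proposition 1 in that plane.

*Lower bound.* Let $s=k-C\varepsilon^2$ be the exponent in (11), and fix $\delta\in(0,1)$. The mass of a compact set is upper semicontinuous under convergence of measures. So, for all small $r$,

$$(\mu\times\mu)\{(y,z):|y-x|\le2r,\ |y-z|\le2\delta r\}\le2C_0\delta^sF(x,r)^2. \tag{13}$$

By a further exhaustion, work on $E'\subset E$ where (13) holds for all $r\le r_1$.

Let $S(r)$ be the supremum of $\sum_iF(x_i,r)^2$ over $r$-separated sets $\{x_i\}\subset E'$. Given a $\delta r$-separated set $\{y_j\}\subset E'$, take a maximal $r$-separated set $\{x_i\}\subset E'$. Each $y_j$ is within $r$ of some $x_i$. The sets $B(y_j,\delta r)\times B(y_j,\delta r)$ have bounded overlap, and each lies in the set in (13) for the corresponding $x_i$. Hence

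$$S(\delta r)\le C_1\delta^sS(r),$$

with $C_1$ independent of $\delta$. Along $r=\delta^jr_1$ this gives

$$S(r)=O(r^{s'}),\qquad s'=s-\frac{\log C_1}{\log(1/\delta)}.$$

Let $s''<s'$. Covering by balls about a maximal $r$-separated subset, we obtain

$$\mu\{x\in E':F(x,r)>r^{s''}\}\le r^{-s''}S(r).$$

These bounds are summable over $j$. By the Borel–Cantelli lemma, $\underline D\ge s''$ almost everywhere on $E'$. Let $s''\uparrow s'$, then $\delta\to0$, and finally let the rational $\varepsilon$ decrease to $\varepsilon(x)$. This proves the lower bound in (2).

*Upper bound.* For $x\in E$, let $L$ be the plane through $m(x,2r)$ spanned by the first $k$ eigenvectors of $\Sigma(x,2r)$. The mean squared distance to $L$ in $B(x,2r)$ is $o(r^2)$, uniformly on $E$.

If $y\in E\cap B(x,r)$, property 3 shows that $B(y,\delta r/2)$ carries a fraction of the mass of $B(x,2r)$ that is bounded below independently of $x,y,r$. Thus, for each $\delta\in(0,1)$ and all sufficiently small $r$,

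$$\operatorname{dist}(y,L)\le\delta r\qquad\text{for all }x\in E,\ y\in E\cap B(x,r). \tag{14}$$

The covering numbers of $E$ therefore satisfy $N(\delta r)\le C(d)\delta^{-k}N(r)$ for small $r$. Since $\delta$ is arbitrary, $N(r)=O(r^{-k-\eta})$ for every $\eta>0$. It follows that

$$\mu\{x\in E:F(x,r)<r^{k+2\eta}\}=O(r^\eta).$$

The Borel–Cantelli lemma along dyadic radii gives $\overline D\le k$ almost everywhere on $E$.

*The case $\varepsilon(x)=0$.* At almost every such point, the description of the limits of blow-ups holds for every rational $\varepsilon\in(0,\varepsilon_0)$. Each limit thus has $\lambda_1=\lambda_k$ throughout its support, and is flat by Theorem 2. The uniform distribution on a unit $k$-disc has $k$ eigenvalues equal to $1/(k+2)$, which gives the last assertion. ∎

*Proof of Theorem 3.* By the theorems of Lusin and Egorov, we may work on a compact $E\subset G$ on which $A$ is continuous, the convergence to $A$ is uniform, and $\operatorname{tr}\Sigma\ge cr^2$ for some $c>0$ and all $r\le r_0$.

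For almost every $x\in E$, take controlled radii $r_n\to0$ as in Corollary 1. A subsequence of $\mu_{x,r_n}$ has a nonzero limit. Apply Lemma 1 with $E_n=(E\cap B(x,\sqrt{r_n})-x)/r_n$. The limit satisfies (3) with $A=A(x)$. By Theorem 2, $kA(x)$ is the orthogonal projection onto a subspace $V(x)$. Theorem 1 now applies with $\varepsilon(x)=0$, giving doubling and local dimension $k$.

By a further exhaustion, we may assume that these conclusions and (14) hold throughout $E$. Apply (14) to both $x$ and $y$, with $r=|x-y|$. The direction of $L$ converges uniformly to $V(x)$, so

$$\operatorname{dist}(y-x,V(x))=o(|y-x|)$$

uniformly for $x,y\in E$. Near any $x_0\in E$, the set $E$ is therefore the graph of a function on a compact subset of $V(x_0)$. The continuous family $V(x)$ supplies derivatives for which the first-order Taylor remainders are uniformly $o(|y-x|)$. By Whitney's (1934) extension theorem, the function has a $C^1$ extension. Finitely many such graphs cover $E$. ∎

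### 5.3 Sharpness and Remaining Questions

*The exponent 2 in (2) cannot be increased.* We use a Riesz product; dimensions of such measures were studied by Peyrière (1975). For small $a>0$, put

$$P_n(y)=\prod_{0\le j<n}(1+a\cos4^jy).$$

Let $\rho$ be the limit of the measures $P_n\,dy$, and let $\mu$ be the product of $\rho$ and Lebesgue measure on $\mathbb R^{k-1}$.

The difference $P_{j+1}-P_j=aP_j\cos4^jy$ has frequencies of modulus between $\frac23 4^j$ and $\frac43 4^j$. A primitive is therefore obtained by convolving it with $K(4^j\,\cdot)$, for a fixed Schwartz function $K$. Since $P_j(y+h)\le C(1+4^j|h|)P_j(y)$, this primitive is at most $Ca4^{-j}P_j(y)$ in modulus.

Let $4^{-n-1}<r\le4^{-n}$. On $B(x,r)$ we have $P_n(y_1)=P_n(x_1)(1+O(a))$, and $P_j\le(1+a)^{j-n}P_n$ for $j\ge n$. Integrate each difference by parts and sum over $j\ge n$. For every monomial $g$ of degree at most two,

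$$\int_{B(x,r)}g\Big(\frac{y-x}r\Big)d\mu(y)=r^kP_n(x_1)\Big(\int_{B(0,1)}g+O(a)\Big).$$

Thus $r^{-2}\Sigma=I/(k+2)+O(a)$ at all points and all $r\le1$. In particular, $\varepsilon(x)=O(a)$.

Normalize $\rho$ to a probability measure on the circle. Its Fourier coefficients satisfy $\hat\rho(4l)=\hat\rho(l)$, and $\hat\rho(l+4^nl')=\hat\rho(l)\hat\rho(l')$ for large $n$. So it is invariant and mixing under $y\mapsto4y$. Also $\hat\rho(1)=a/2$ and $\hat\rho(2)=0$. By the ergodic theorem, the local dimension of $\mu$ is almost everywhere

$$k-\frac1{\log4}\int\log(1+a\cos y)\,d\rho=k-\frac{a^2}{4\log4}+O(a^3).$$

This proves sharpness for every $c<1/(k+2)$. It also shows that the first two conditions in (12) cannot force dimension $k$, however close $c$ is to that value.

*The restriction $k\ge2$ is necessary.* The middle-thirds Cantor measure has $\lambda_1$ bounded below at small radii. Sphericity is automatic for $k=1$, yet its dimension is $\log2/\log3$.

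*The lower bound in (3) cannot simply be deleted.* For counting measure on $\mathbb Z^k$, every ball centered on the support has covariance proportional to $I$.

The tolerances in Theorems 1 and 4 come from compactness and are not explicit. Two further questions remain open here. One is whether the lower bound on $\lambda_k$ in Theorem 1 can be dropped for measures without atoms. The other is whether the leading eigenvalues, when of order $r^2$, can have unequal limiting proportions on a set of positive measure if the eigenvectors keep rotating.

## REFERENCES

1. Aleksandrov, A. B., Anderson, J. M., and Nicolau, A. (1999) Inner Functions, Bloch Spaces and Symmetric Measures. *Proceedings of the London Mathematical Society*, **79**, 318-352.

2. Azzam, J., David, G., and Toro, T. (2014) Wasserstein Distance and the Rectifiability of Doubling Measures: Part II. arXiv:1411.2512.

3. Cutler, C. D. (1986) The Hausdorff Dimension Distribution of Finite Measures in Euclidean Space. *Canadian Journal of Mathematics*, **38**, 1459-1484.

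4. Cutler, C. D. and Dawson, D. A. (1989) Estimation of Dimension for Spatially Distributed Data and Related Limit Theorems. *Journal of Multivariate Analysis*, **28**, 115-148.

5. Doubtsov, E. and Nicolau, A. (2002) Symmetric and Zygmund Measures in Several Variables. *Annales de l'Institut Fourier*, **52**, 153-177.

6. Fukunaga, K. and Olsen, D. R. (1971) An Algorithm for Finding Intrinsic Dimensionality of Data. *IEEE Transactions on Computers*, **C-20**, 176-183.

7. Lim, U., Oberhauser, H., and Nanda, V. (2021) Tangent Space and Dimension Estimation with the Wasserstein Distance. arXiv:2110.06357.

8. Little, A. V., Maggioni, M., and Rosasco, L. (2017) Multiscale Geometric Methods for Data Sets I: Multiscale SVD, Noise and Curvature. *Applied and Computational Harmonic Analysis*, **43**, 504-567.

9. Marstrand, J. M. (1964) The $(\varphi,s)$ Regular Subsets of $n$-Space. *Transactions of the American Mathematical Society*, **113**, 369-392.

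10. Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, Cambridge.

11. Mattila, P. and Preiss, D. (1995) Rectifiable Measures in $\mathbb R^n$ and Existence of Principal Values for Singular Integrals. *Journal of the London Mathematical Society*, **52**, 482-496.

12. Mattila, P. and Vuorinen, M. (1990) Linear Approximation Property, Minkowski Dimension, and Quasiconformal Spheres. *Journal of the London Mathematical Society*, **42**, 249-266.

13. Oue, S. (1996) On Asymptotics of Local Principal Component Analysis. *Hitotsubashi Journal of Commerce and Management*, **31**, 1-11.

14. Peyrière, J. (1975) Étude de quelques propriétés des produits de Riesz. *Annales de l'Institut Fourier*, **25**, 2, 127-169.

15. Pigati, A. (2026) Gaussian Rigidity and Width of Measures. arXiv:2610.20385.

16. Preiss, D. (1987) Geometry of Measures in $\mathbb R^n$: Distribution, Rectifiability, and Densities. *Annals of Mathematics*, **125**, 537-643.

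17. Villa, M. (2019) A Square Function Involving the Center of Mass and Rectifiability. arXiv:1910.13747.

18. Whitney, H. (1934) Analytic Extensions of Differentiable Functions Defined in Closed Sets. *Transactions of the American Mathematical Society*, **36**, 63-89.
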